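\documentclass[conference,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\pe}[1]{\bar{p}_e^{\,\mathrm{#1}}}
\newcommand{\Eml}{E^{\mathrm{ml}}}
\newcommand{\dle}{\mathrel{\dot{\leq}}}
\newcommand{\dge}{\mathrel{\dot{\geq}}}

\begin{document}
\title{Worst-Case Exponent of Maximum Mutual Information Decoding over Arbitrary Codeword Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much of the universality of maximum mutual information (MMI) decoding over discrete memoryless channels survives when the codewords are drawn independently from an arbitrary distribution. If the maximum likelihood exponent at rate $R$ is $E$, then the MMI exponent is at least $E/2$, and no metric chosen without knowledge of the channel, the distribution or the codebook guarantees more. A decoder that adapts to the codebook attains $\min\{E,(E+R)/2\}$, and no decoder that is ignorant of the channel and the distribution guarantees more. Both converses are worst-case statements over finite alphabets. In joint source-channel coding with sub-exponentially many constant-composition classes that may split the source type classes, the generalized MMI decoder keeps half of the class-based exponent, and this fraction is tight.
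\end{abstract}

\section{Introduction}

The performance of a decoder on a random coding ensemble of rate $R$ is measured by the exponent
\begin{align}
E(R)\triangleq\liminf_{n\to\infty}-\frac1n\log\bar p_e, \label{eq-exp}
\end{align}
where the error probability $\bar p_e$ is averaged over the codebook, the message and the channel.

Goppa's maximum mutual information (MMI) decoder \cite{goppa} uses neither the channel law nor the law of the codebook. Csisz\'ar and K\"orner \cite[Theorem~10.2]{ck} proved that it nevertheless attains the maximum likelihood (ML) exponent of the constant-composition ensemble on every discrete memoryless channel (DMC). Moeini and Guill\'en i F\`abregas \cite{mg} gave a dual-domain proof of this fact. They also showed that Csisz\'ar's generalized MMI decoder \cite{csiszar} attains the class-based joint source-channel coding (JSCC) exponent of the kind derived in \cite{tauste} for maximum a posteriori (MAP) decoding. Both theorems of \cite{mg} restrict the ensemble. In the first, all codewords have one composition. In the second, every class is a union of source type classes. We ask how far the theorems extend without these restrictions.

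A decoder that is told the codeword distribution need not lose anything. Feder and Lapidoth \cite{fl} showed this for uniform distributions on arbitrary sets, and Elkayam and Feder \cite{ef} treat every distribution; related constructions appear in \cite{fm,am,merhav}. All of these decoders are built from the codeword distribution. It is also known that the generalized likelihood ratio test (GLRT), of which MMI decoding is an instance, can be strictly suboptimal \cite[Section~III]{lz}, \cite{fm}. We are not aware of an earlier sharp bound on its loss over all ensembles, or of a converse for decoders that do not know the ensemble.

We give both, for DMCs and independently drawn codewords. Let $E$ be the ML exponent at rate $R$. For every codeword distribution, the MMI decoder attains at least $E/2$ (Theorem~\ref{thm-mmi}). In the dual domain, Gallager's expression $E_0(\rho)-\rho R$ is divided by $1+\rho$. A new decoder, which corrects the MMI rule by measuring overlaps in the codebook, attains $\min\{E,(E+R)/2\}$ without knowing the channel or the distribution (Theorem~\ref{thm-ov}). It therefore loses nothing when $E\le R$.

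Neither guarantee can be improved in the worst case over finite alphabets. The first is optimal among fixed decoding metrics, and the second among all decoders that know only the codebook. More precisely, we find the best guarantee of each kind that follows from a given lower bound on the whole ML exponent curve (Theorem~\ref{thm-conv}). For metrics, the fraction $1/2$ remains optimal even for i.i.d.\ ensembles and strictly positive channels (Theorem~\ref{thm-iid}). Finally, the same divisor $1+\rho$ is the exact worst-case price of dropping the type-class assumption from the JSCC theorem of \cite{mg} (Theorems~\ref{thm-jscc} and~\ref{thm-jscc-conv}). The alphabets in the converses do not depend on $n$, but they do depend on the target rate and exponent. We do not determine the best guarantees for a prescribed pair of alphabets.

\section{Notations}

Alphabets are finite, vectors are written in boldface, logarithms are natural, and $[z]^+=\max\{z,0\}$. The relation $f_n\dle g_n$ means $f_n\le e^{o(n)}g_n$, the relation $\dge$ is its reverse, and $\doteq$ means that both hold.

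We write $\hat P_{\bs x}$, $\hat P_{\bs{xy}}$ and $\hat P_{\bs y|\bs x}$ for types, joint types and conditional types, and $H(\hat P_{\bs y|\bs x})$ and $I(\hat P_{\bs{xy}})$ for the empirical conditional entropy and mutual information. The type class of $Q$ is $\mcl T^n(Q)$. For a joint type $\tau$, the shell of $\bs x$ is $\mcl T_\tau(\bs x)=\{\bs y:\hat P_{\bs{xy}}=\tau\}$. The number of joint types on $\mcl X\times\mcl Y$ is at most
\begin{align}
K\triangleq(n+1)^{|\mcl X||\mcl Y|}.
\end{align}
We use the following estimates from \cite[Chapter~2]{ck}. A type $Q$ on $\mcl X$ satisfies $(n+1)^{-|\mcl X|}e^{nH(Q)}\le|\mcl T^n(Q)|\le e^{nH(Q)}$. If $\tau=Q\times V$, then $|\mcl T_\tau(\bs x)|\le e^{nH(V|Q)}$ and $W^n(\mcl T_\tau(\bs x)|\bs x)\le e^{-nD(V\|W|Q)}$.

\section{Channel Coding}

One of $M\ge2$ equiprobable messages is sent over a DMC $W$. The codewords $\bs x(1),\dots,\bs x(M)$ are drawn independently from an arbitrary distribution $P$ on $\mcl X^n$, which we call the ensemble. At finite length we put $R=\frac1n\log M$. In asymptotic statements $R>0$ is fixed, $M=\lceil e^{nR}\rceil$, and $P$ stands for a sequence of ensembles.

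A \emph{decoder} is any map, possibly randomized, from the codebook and the output $\bs y$ to a message. A \emph{metric decoder} maximizes $q(\bs x(m),\bs y)$ over $m$ and breaks ties uniformly at random. Here $q$ is any real function fixed before the codebook is drawn. It may depend on $n$ and $R$, and it need not be a function of the joint type. The MMI decoder has metric $I(\hat P_{\bs{xy}})$.

Let $(\bs X,\bs Y)\sim P\times W^n$, let $\bar{\bs X}\sim P$ be independent of this pair, and define
\begin{align}
a_q(\bs x,\bs y)=\mathbb P\big[q(\bar{\bs X},\bs y)\ge q(\bs x,\bs y)\big],\qquad \psi(p)=1-(1-p)^{M-1}.
\end{align}
An error requires a competitor whose metric is at least that of the transmitted codeword, and any such competitor causes an error with probability at least $1/2$. This gives the first of the following estimates, and the second is elementary:
\begin{align}
\tfrac12\,\mathbb E\big[\psi(a_q(\bs X,\bs Y))\big]\le\bar p_e^{\,q}\le\mathbb E\big[\psi(a_q(\bs X,\bs Y))\big],\qquad
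\tfrac14\min\{1,Mp\}\le\psi(p)\le\min\{1,Mp\}. \label{eq-psi}
\end{align}
Write $a$ for $a_q$ when $q=W^n$. Our benchmark is the random coding union bound \cite{ppv} of the ML decoder, viewed as a function of a real codebook size $z>0$:
\begin{align}
\varepsilon(z)\triangleq\mathbb E\big[\min\{1,z\,a(\bs X,\bs Y)\}\big].
\end{align}
By \eqref{eq-psi} and the definition,
\begin{align}
\tfrac18\varepsilon(M)\le\pe{ml}\le\varepsilon(M),\qquad
\varepsilon(z)\le\varepsilon(\lambda z)\le\lambda\,\varepsilon(z)\quad(\lambda\ge1). \label{eq-eps}
\end{align}
Markov's inequality with power $1/(1+\rho)$ gives Gallager's bound \cite[Section~5.6]{gallager}: for $\rho\in[0,1]$,
\begin{align}
\varepsilon(z)\le z^\rho e^{-nE_0(P,\rho)},\qquad
E_0(P,\rho)=-\frac1n\log\sum_{\bs y}\Big(\sum_{\bs x}P(\bs x)W^n(\bs y|\bs x)^{\frac1{1+\rho}}\Big)^{1+\rho}. \label{eq-gal}
\end{align}

Call a function $F:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is non-increasing, $1$-Lipschitz and eventually zero. The ML exponent $\Eml(r)=\liminf_n-\frac1n\log\varepsilon(e^{nr})$ is admissible. The first two properties follow from \eqref{eq-eps}. For the third, $a(\bs x,\bs y)\ge P(\bs x)$, and $P(\bs X)\ge\frac12|\mcl X|^{-n}$ with probability at least $\frac12$, so that $\varepsilon(|\mcl X|^n)\ge\frac14$. For admissible $F$, define
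\begin{align}
\Gamma_1(F,R)=\max_{r\ge R}\min\{F(r),r-R\},\qquad
\Gamma_2(F,R)=\max_{r\ge R}\min\{F(r),r\}.
\end{align}
If $F(R)=E$, then $F(r)\ge[E+R-r]^+$ for $r\ge R$. Hence
\begin{align}
\Gamma_1(F,R)\ge\frac E2,\qquad\Gamma_2(F,R)\ge\min\Big\{E,\frac{E+R}2\Big\}, \label{eq-half}
\end{align}
with equality in both for $F(r)=[E+R-r]^+$.

\begin{theorem}\label{thm-mmi}
For every DMC $W$, every ensemble $P$ and every $z>0$,
\begin{align}
\pe{mmi}\le\varepsilon(z)+\frac{KM}{z}. \label{eq-mmi-main}
\end{align}
Consequently, $\pe{mmi}\le6\sqrt{K\,\pe{ml}}$ and
\begin{align}
\pe{mmi}\le2K\exp\left(-n\max_{0\le\rho\le1}\frac{E_0(P,\rho)-\rho R}{1+\rho}\right). \label{eq-mmi-dual}
\end{align}
The MMI exponent is at least $\Gamma_1(\Eml,R)\ge\frac12\Eml(R)$.
\end{theorem}

\begin{proof}
The term $H(\hat P_{\bs y})$ is common to all messages. As in \cite{mg}, and whatever the compositions of the codewords, we may therefore take the MMI metric to be
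\begin{align}
q(\bs x,\bs y)=e^{-nH(\hat P_{\bs y|\bs x})}=\max_VV^n(\bs y|\bs x).
\end{align}
We use only two properties of this metric:
\begin{align}
q(\bs x,\bs y)\ge W^n(\bs y|\bs x),\qquad\sum_{\bs y}q(\bs x,\bs y)\le K. \label{eq-two}
\end{align}
The second holds because each shell contributes at most one to the sum.

The main step is to show that $a_q$ is rarely much larger than $a$. For every $\lambda>0$, we claim that
\begin{align}
\mathbb P\big[a_q(\bs X,\bs Y)>\lambda\,a(\bs X,\bs Y)\big]\le\frac K\lambda. \label{eq-rank}
\end{align}
Fix $\bs y$, let $\mcl U=\{\bs x:a_q(\bs x,\bs y)>\lambda a(\bs x,\bs y)\}$, and for $s>0$ let $\mcl U_s=\{\bs x\in\mcl U:W^n(\bs y|\bs x)\ge s\}$. If $\mcl U_s$ is nonempty, let $\bs x_0$ be a member with the smallest likelihood. Then
\begin{align}
P(\mcl U_s)\le a(\bs x_0,\bs y)\le\frac1\lambda a_q(\bs x_0,\bs y)\le\frac1\lambda\mathbb P\big[q(\bar{\bs X},\bs y)\ge s\big],
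\end{align}
where the last step uses $q(\bs x_0,\bs y)\ge W^n(\bs y|\bs x_0)\ge s$. The resulting bound on $P(\mcl U_s)$ is trivial when $\mcl U_s$ is empty. Integrating it over $s>0$ gives
\begin{align}
\sum_{\bs x\in\mcl U}P(\bs x)W^n(\bs y|\bs x)\le\frac1\lambda\sum_{\bs x}P(\bs x)q(\bs x,\bs y).
\end{align}
Summing over $\bs y$ and using \eqref{eq-two} proves \eqref{eq-rank}.

Now put $z=\lambda M$. Outside the event in \eqref{eq-rank} we have $Ma_q\le za$, so \eqref{eq-psi} yields \eqref{eq-mmi-main}. For $\lambda=\sqrt{K/\varepsilon(M)}\ge1$, the bounds in \eqref{eq-eps} give
\begin{align}
\pe{mmi}\le\lambda\,\varepsilon(M)+\frac K\lambda=2\sqrt{K\varepsilon(M)}\le6\sqrt{K\,\pe{ml}}.
\end{align}
For $\lambda=\exp\big(n[E_0(P,\rho)-\rho R]/(1+\rho)\big)$, the bound \eqref{eq-gal} gives $\varepsilon(\lambda M)\le1/\lambda$, which proves \eqref{eq-mmi-dual}. The statement on exponents follows by taking $z=e^{nr}$.
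\end{proof}

Since only \eqref{eq-two} was used, the same bounds hold for the GLRT over any family of channels $\{W_\theta\}$ that contains the true one, with or without memory. In that case $K$ is the Shtarkov sum $\max_{\bs x}\sum_{\bs y}\sup_\theta W_\theta(\bs y|\bs x)$ \cite{shtarkov}. An exponent of the same shape as \eqref{eq-mmi-dual} arises, by a different argument, in universal coding for classical-quantum channels \cite{hayashi}.

A decoder can do better by inspecting the codebook. For a joint type $\tau$, let $S_\tau\ge1$ be the common size of the nonempty shells $\mcl T_\tau(\bs x)$, and define
\begin{align}
N_\tau(\bs y)=\big|\{m:\bs y\in\mcl T_\tau(\bs x(m))\}\big|,\qquad
O_\tau=\sum_{\bs y\in\mcl Y^n}[N_\tau(\bs y)-1]^+.
\end{align}
Thus $O_\tau$ is the total size of the $\tau$-shells of the codewords minus the size of their union. The \emph{overlap decoder} selects
\begin{align}
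\hat m=\underset{m}{\operatorname{argmin}}\ \big(S_{\tau(m)}+O_{\tau(m)}\big),\qquad\tau(m)=\hat P_{\bs x(m)\bs y}, \label{eq-ov}
\end{align}
with ties broken arbitrarily. Without $O_\tau$, the score would be the reciprocal of the MMI metric up to a polynomial factor. The correction is inspired by the rule of Feder and Merhav \cite{fm}, which divides each likelihood by the ML error probability of the corresponding channel. In random coding that probability is an ensemble average, and \eqref{eq-ov} replaces it by a count made on the codebook. We make no claim of computational efficiency.

\begin{theorem}\label{thm-ov}
Let $u=12n\log(2|\mcl X|)$. For every DMC $W$, every ensemble $P$ and every $z\ge M$, the overlap decoder satisfies
\begin{align}
\pe{ov}\le11u^2K^2\left(\varepsilon(z)+\frac1z\right). \label{eq-ov-main}
\end{align}
Consequently,
\begin{align}
\pe{ov}\dle\exp\left(-n\max_{0\le\rho\le1}\min\left\{E_0(P,\rho)-\rho R,\ \frac{E_0(P,\rho)}{1+\rho}\right\}\right). \label{eq-ov-dual}
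\end{align}
Its exponent is at least $\Gamma_2(\Eml,R)$, and equals $\Eml(R)$ whenever $\Eml(R)\le R$.
\end{theorem}

\begin{proof}
Let $p_\tau(\bs y)=\mathbb P[\bs y\in\mcl T_\tau(\bar{\bs X})]$ and
\begin{align}
Z_\tau=M\sum_{\bs y}p_\tau(\bs y)\,\psi(p_\tau(\bs y)).
\end{align}
This is the expected number of pairs $(m,\bs y)$ with $\bs y\in\mcl T_\tau(\bs x(m))$ and $N_\tau(\bs y)\ge2$. The number of such pairs lies between $O_\tau$ and $2O_\tau$, so $Z_\tau/2\le\mathbb E[O_\tau]\le Z_\tau$.

We first show that $O_\tau$ estimates $Z_\tau$. We use the following case of the inequalities of McDiarmid and Reed for self-bounding functions \cite{mr}. Let $\xi\ge0$ be a function of independent variables, and let $\xi_m$ be its infimum over the $m$th variable. If $\xi-\xi_m\le1$ for all $m$ and $\sum_m(\xi-\xi_m)\le2\xi$, then for $s>0$,
\begin{align}
\mathbb P\big[|\xi-\mathbb E\xi|\ge s\big]\le2\exp\left(-\frac{s^2}{4(\mathbb E\xi+s)}\right). \label{eq-mr}
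\end{align}
Deleting codeword $m$ lowers $O_\tau$ by the number of $\bs y\in\mcl T_\tau(\bs x(m))$ with $N_\tau(\bs y)\ge2$. Replacing it lowers $O_\tau$ by no more, since inserting a codeword cannot lower $O_\tau$. Each of these numbers is at most $S_\tau$, and their sum is at most $2O_\tau$. Hence \eqref{eq-mr} applies to $\xi=O_\tau/S_\tau$. For $s=\frac12\mathbb E\xi+u$ we have $\mathbb E\xi+s\le3s$, so the right side of \eqref{eq-mr} is at most $2e^{-u/12}\le2|\mcl X|^{-n}$. Moreover,
\begin{align}
|\mcl X|^{-n}\le\sum_{\bs x}P(\bs x)^2\le\varepsilon(1)\le\varepsilon(z).
\end{align}
Therefore, outside an event of probability at most $2K\varepsilon(z)$, all joint types satisfy
\begin{align}
\tfrac14Z_\tau-uS_\tau\le O_\tau\le\tfrac32Z_\tau+uS_\tau. \label{eq-good}
\end{align}

Suppose that \eqref{eq-good} holds and that $S_\sigma+O_\sigma\le S_\tau+O_\tau$. Since $u\ge1$,
\begin{align}
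Z_\sigma\le4u(S_\sigma+O_\sigma)\le4u(S_\tau+O_\tau)\le8u^2(Z_\tau+S_\tau).
\end{align}
Let $\Sigma_\tau=\{\sigma:Z_\sigma\le8u^2(Z_\tau+S_\tau)\}$, a set that does not depend on the realized codebook. If the transmitted codeword and the output have joint type $\tau$, an error implies that either \eqref{eq-good} fails or some competitor has a joint type in $\Sigma_\tau$ with the output. Let $w_\tau$ be the value of $W^n(\bs y|\bs x)$ on pairs of type $\tau$. The competitors are independent of the transmitted codeword and the output, so
\begin{align}
\pe{ov}\le2K\varepsilon(z)+\sum_\tau\sum_{\sigma\in\Sigma_\tau}w_\tau\sum_{\bs y}p_\tau(\bs y)\,\psi(p_\sigma(\bs y)). \label{eq-union}
\end{align}
For $p,p'\in[0,1]$, we have
\begin{align}
p\,\psi(p')\le p\min\{1,zp\}+\frac Mz\,p'\psi(p').
\end{align}
Indeed, the first term suffices when $Mp'\le zp$, and the second suffices otherwise. Substituting this in \eqref{eq-union} gives
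\begin{align}
\pe{ov}\le2K\varepsilon(z)+K\sum_\tau w_\tau\sum_{\bs y}p_\tau(\bs y)\min\{1,zp_\tau(\bs y)\}+\frac{8u^2K}{z}\sum_\tau w_\tau(Z_\tau+S_\tau). \label{eq-last}
\end{align}
Pairs of the same joint type have the same likelihood, so $a(\bs x,\bs y)\ge p_\tau(\bs y)$ when $\hat P_{\bs{xy}}=\tau$. The double sum in \eqref{eq-last} is thus at most $\varepsilon(z)$. For the same reason, $\sum_\tau w_\tau Z_\tau\le M\varepsilon(M)\le z\,\varepsilon(z)$. Finally, $w_\tau S_\tau\le1$. We obtain
\begin{align}
\pe{ov}\le(3+8u^2)K\varepsilon(z)+\frac{8u^2K^2}z,
\end{align}
which implies \eqref{eq-ov-main}. The choice $z=\max\{M,e^{nE_0(P,\rho)/(1+\rho)}\}$ and \eqref{eq-gal} give \eqref{eq-ov-dual}. The choice $z=\lceil e^{nr}\rceil$ with $r\ge R$ gives the exponent $\Gamma_2(\Eml,R)$. When $\Eml(R)\le R$ this equals $\Eml(R)$, which no decoder exceeds.
\end{proof}

Apart from polynomial factors, \eqref{eq-mmi-main} and \eqref{eq-ov-main} differ only in the terms $M/z$ and $1/z$. We now show that each term is unavoidable for its kind of decoder. A \emph{system} is a pair $(W,P)$. The decoder below may be designed for two given systems, but is not told which one is in use.

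\begin{theorem}\label{thm-conv}
Let $F$ be admissible and let $R>0$ satisfy $F(R)>0$. For each of the following statements, there are two systems $(W_0,P_0)$ and $(W_1,P_1)$ on common finite alphabets, both with $\Eml(r)\ge F(r)$ for all $r$, for which the statement holds at rate $R$.
\begin{enumerate}
\item[(a)] Every sequence of metric decoders satisfies $\max_i\bar p_e(W_i,P_i)\dge e^{-n\Gamma_1(F,R)}$.
\item[(b)] Every sequence of decoders satisfies $\max_i\bar p_e(W_i,P_i)\dge e^{-n\Gamma_2(F,R)}$.
\end{enumerate}
Each $P_i$ is a mixture of at most three constant-composition ensembles.
\end{theorem}

\begin{proof}
Both parts use one construction, with parameters $\gamma>0$ and $h\ge0$ that satisfy
\begin{align}
F(\gamma+h)=\gamma. \label{eq-corner}
\end{align}
Choose a distribution $Q_B$ of entropy $h$ on a finite set $\mcl B$, with $|\mcl B|=1$ if $h=0$. Choose a finite set $\mcl D$ with $F(\log|\mcl D|)=0$. Let $\mcl X=\{0,1,2\}\times\mcl B\times\mcl D$, and let $\mcl Y$ be the disjoint union of $\mcl B$ and $\mcl X$. For $i\in\{0,1\}$, the channel $W_i$ is the deterministic map
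\begin{align}
(j,b,d)\mapsto\begin{cases}b,&j=i,\\(j,b,d),&j\ne i.\end{cases} \label{eq-channel}
\end{align}
Let $Q^{(n)}$ be types on $\mcl B\times\mcl D$ that converge to the product of $Q_B$ and the uniform distribution. Write $(j,\bs b,\bs d)$ for the word with letters $(j,b_\ell,d_\ell)$, and call $j$ its \emph{label}. Under $P_i$, the label is $i$ with probability $\delta=e^{-n\gamma}$, is $1-i$ with a probability $\eta$ specified below, and is $2$ otherwise. Independently of the label, $(\bs b,\bs d)$ is uniform on $\mcl T^n(Q^{(n)})$. Then $\bs b$ is uniform on a type class of size $L\doteq e^{nh}$, and $|\mcl T^n(Q^{(n)})|\dge|\mcl D|^n$.

In system $i$, we have $a(\bs X,\bs Y)=\delta/L$ if $\bs X$ has label $i$, and $a(\bs X,\bs Y)\le1/|\mcl T^n(Q^{(n)})|$ otherwise. Hence
\begin{align}
\Eml(r)\ge\min\big\{\gamma+[\gamma+h-r]^+,\ [\log|\mcl D|-r]^+\big\}\ge F(r).
\end{align}
The last step uses $F(r)\le F(r_0)+[r_0-r]^+$ at $r_0=\gamma+h$ and at $r_0=\log|\mcl D|$.

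For part (a), let $\gamma>0$ solve $F(R+\gamma)=\gamma$, so that $\Gamma_1(F,R)=\gamma$. Take $h=R$ and $\eta=1-\delta$. For later use, we allow the metric $q(m,\bs x,\bs y)$ to depend on the message as well. In system $i$, let $\mcl E$ be the event that the transmitted codeword has label $i$ and that some other codeword has label $1-i$ and the same $\bs b$. In both systems,
\begin{align}
\mathbb P[\mcl E]=\delta\,\psi(\eta/L).
\end{align}
On $\mcl E$, the output is $\bs b$. Pick one of these other codewords uniformly at random. Together with the transmitted one, we then have a message $m_0$ with codeword $(0,\bs b,\bs d_0)$ and a message $m_1$ with codeword $(1,\bs b,\bs d_1)$, and $m_i$ is the transmitted message.

Given $\mcl E$, the tuple $(m_0,m_1,\bs b,\bs d_0,\bs d_1)$ has the same law in the two systems. Indeed, $\bs b$ is uniform, because the probability of $\mcl E$ is the same for each of its values. Given $\bs b$, the pair $(m_0,m_1)$ is uniform over ordered pairs of distinct messages, by symmetry under permutations of the messages. Neither $\mcl E$ nor the selection involves the $\bs d$-components, so $\bs d_0$ and $\bs d_1$ are conditionally independent, each with the law of $\bs d$ given $\bs b$.

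Put $q_j=q(m_j,(j,\bs b,\bs d_j),\bs b)$. In system $i$, the decoder errs with probability at least $1/2$ whenever $q_{1-i}\ge q_i$. Under the common law, the probabilities of $q_1\ge q_0$ and $q_0\ge q_1$ sum to at least one. Therefore
\begin{align}
\bar p_e^{\,q}(W_0,P_0)+\bar p_e^{\,q}(W_1,P_1)\ge\tfrac12\,\delta\,\psi(\eta/L). \label{eq-swap}
\end{align}
Since $M\eta/L\doteq1$, part (a) follows from \eqref{eq-psi}.

For part (b), suppose first that $F(R)\le R$, so that $\Gamma_2(F,R)=F(R)$. Take $\gamma=F(R)$, $h=R-\gamma$ and $\eta=0$. Then \eqref{eq-corner} holds and $M\delta/L\doteq1$. Even the ML decoder has error probability at least $\frac12\delta\,\psi(\delta/L)\doteq e^{-n\gamma}$.

Suppose now that $F(R)>R$. Let $\gamma>R$ solve $F(\gamma)=\gamma$, so that $\Gamma_2(F,R)=\gamma$. Take $h=0$ and $\eta=1/(2M)$, and let $n$ be large enough that $\delta\le\eta$. Consider the codebooks with exactly one codeword of label $0$ and exactly one of label $1$. Each of them has the same probability in the two systems, and their total probability is
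\begin{align}
M(M-1)\,\delta\eta\,(1-\delta-\eta)^{M-2}\ge\frac{M-1}2\,\delta\Big(1-\frac1M\Big)^{M-2}\ge\frac{M\delta}{4e}.
\end{align}
Fix such a codebook. In system $i$, the codeword of label $i$ is sent with probability $1/M$, and the output is then the only element of $\mcl B^n$. The decoder sees the same codebook and the same output in the two systems, but the correct messages differ. Its two conditional error probabilities thus sum to at least one, and
\begin{align}
\bar p_e(W_0,P_0)+\bar p_e(W_1,P_1)\ge\frac\delta{4e}.
\end{align}
This proves part (b).
\end{proof}

Theorems~\ref{thm-mmi}--\ref{thm-conv} identify $\Gamma_1(F,R)$ and $\Gamma_2(F,R)$ as the largest exponents that metric decoders and general decoders, respectively, can guarantee over all systems with $\Eml\ge F$. In particular, the MMI metric is minimax optimal. The choice $F(r)=[E+R-r]^+$ gives the two values in \eqref{eq-half}. The limit $1/2$ for metrics does not depend on mixtures of compositions or on deterministic channels.

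\begin{theorem}\label{thm-iid}
Let $R>0$ and $\theta>1/2$. There are two systems on common finite alphabets, each with a strictly positive DMC and codewords with i.i.d.\ letters, such that every sequence of metric decoders has exponent smaller than $\theta\Eml(R)$ in at least one of them.
\end{theorem}

\begin{proof}
Take $\gamma$ so large that $1-e^{-\gamma}\ge e^{-R}$ and $\gamma+1<\theta(2\gamma-1-R)$. Use the channels \eqref{eq-channel} with $|\mcl B|=1$ and $|\mcl D|\ge e^{2\gamma}$. Under $P_i$ the letters are i.i.d., with first coordinate equal to $i$ with probability $e^{-\gamma}$ and to $1-i$ otherwise, and with $d$ independent and uniform. A word has a label only if its first coordinate is constant. The labels $i$ and $1-i$ have probabilities $\delta=e^{-n\gamma}$ and $\eta=(1-e^{-\gamma})^n\ge1/M$. The proof of \eqref{eq-swap} applies unchanged with $L=1$, so the two error probabilities sum to at least $e^{-n\gamma}/8$. On the other hand,
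\begin{align}
E_0(P_i,1)\ge-\log\big(e^{-2\gamma}+|\mcl D|^{-1}\big)\ge2\gamma-\log2.
\end{align}
Replace $W_i$ by $(1-\kappa)W_i+\kappa/|\mcl Y|$. Every error probability is then at least $(1-\kappa)^n$ times its former value. The quantity $E_0(P_i,1)$ does not depend on $n$ and is continuous in $\kappa$. For small $\kappa>0$, both systems therefore have $\Eml(R)\ge2\gamma-1-R$, while any sequence of metrics has exponent at most $\gamma+1$ in one of them.
\end{proof}

\section{Joint Source Channel Coding}

Let the message $\bs v\in\mcl V^k$ have a memoryless law $P_V^k$, with $k=O(n)$. Partition $\mcl V^k$ into nonempty classes $\mcl A^{(1)},\dots,\mcl A^{(N)}$, where $N=e^{o(n)}$. The codewords are independent, and those of $\mcl A^{(i)}$ are uniform on a type class $\mcl T^n(Q_i)$. The generalized MMI decoder \cite{csiszar} maximizes $nI(\hat P_{\bs x(\bs v)\bs y})-kH(\hat P_{\bs v})$. Define
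\begin{align}
E_0^{\mathrm{cc}}(Q,\rho)&=\min_V\big\{D(V\|W|Q)+\rho I(Q\times V)\big\},\\
G_i(\rho)&=nE_0^{\mathrm{cc}}(Q_i,\rho)-(1+\rho)\log\sum_{\bs v\in\mcl A^{(i)}}P_V^k(\bs v)^{\frac1{1+\rho}}.
\end{align}
The first function is the primal form of the one denoted by $E_0^{\mathrm{ml}}$ in \cite{mg}. If every class is a union of source type classes and $|\mcl T^n(Q_i)|\ge|\mcl A^{(i)}|$, then \cite[Theorem~2]{mg} states that the generalized MMI decoder satisfies
\begin{align}
\bar p_e\dle\sum_{i=1}^N\exp\Big(-\max_{0\le\rho\le1}G_i(\rho)\Big). \label{eq-class}
\end{align}
We now allow arbitrary partitions.

\begin{theorem}\label{thm-jscc}
For every partition into $N=e^{o(n)}$ classes and all compositions $Q_i$, the MAP decoder satisfies \eqref{eq-class}, and the generalized MMI decoder satisfies
\begin{align}
\pe{mmi}\dle\sum_{i=1}^N\exp\left(-\max_{0\le\rho\le1}\frac{G_i(\rho)}{1+\rho}\right). \label{eq-class-half}
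\end{align}
\end{theorem}

\begin{proof}
Consider the decoder that maximizes $e^{nI(\hat P_{\bs x(\bs v)\bs y})}/\ell(\bs v)$, where $\ell>0$ satisfies
\begin{align}
\sum_{\bs v}\frac1{\ell(\bs v)}\le J\triangleq N(k+1)^{|\mcl V|}. \label{eq-kraft}
\end{align}
If $\bar{\bs X}$ is uniform on a type class and $\bs y$ is fixed, each joint type $\tau$ has probability at most $Ke^{-nI(\tau)}$. Hence $\mathbb E[e^{nI(\hat P_{\bar{\bs X}\bs y})}]\le K^2$. By Markov's inequality and the union bound, the error probability given $(\bs v,\bs x,\bs y)$ is at most
\begin{align}
\min\big\{1,JK^2\ell(\bs v)e^{-nI(\hat P_{\bs{xy}})}\big\}\le JK^2\ell(\bs v)^\rho e^{-n\rho I(\hat P_{\bs{xy}})}
\end{align}
for every $\rho\in[0,1]$. Averaging over the shells of $\bs x$, the error probability given $\bs v\in\mcl A^{(i)}$ is at most
\begin{align}
JK^3\min\big\{1,\ \ell(\bs v)^\rho e^{-nE_0^{\mathrm{cc}}(Q_i,\rho)}\big\}. \label{eq-given-v}
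\end{align}

The generalized MMI decoder has $\ell(\bs v)=e^{kH(\hat P_{\bs v})}$, which satisfies \eqref{eq-kraft} and $\ell(\bs v)\le1/P_V^k(\bs v)$. Using $\min\{1,z\}\le z^{1/(1+\rho)}$ in \eqref{eq-given-v}, class $i$ contributes at most
\begin{align}
JK^3e^{-nE_0^{\mathrm{cc}}(Q_i,\rho)/(1+\rho)}\sum_{\bs v\in\mcl A^{(i)}}P_V^k(\bs v)^{\frac1{1+\rho}}=JK^3e^{-G_i(\rho)/(1+\rho)}.
\end{align}
Optimizing $\rho$ for each class proves \eqref{eq-class-half}.

The MAP statement is the constant-composition analogue of \cite[Theorem~1]{tauste}, and follows by applying the argument of \cite{csiszar,mg} to a finer partition. Call each nonempty intersection of a class and a source type class a cell, and let $\ell(\bs v)$ be the size of the cell of $\bs v$. Then \eqref{eq-kraft} holds. Since $P_V^k$ is constant on each cell $\mcl S$,
\begin{align}
\sum_{\bs v\in\mcl A^{(i)}}P_V^k(\bs v)\ell(\bs v)^\rho
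=\sum_{\mcl S\subseteq\mcl A^{(i)}}\Big(\sum_{\bs v\in\mcl S}P_V^k(\bs v)^{\frac1{1+\rho}}\Big)^{1+\rho}
\le\Big(\sum_{\bs v\in\mcl A^{(i)}}P_V^k(\bs v)^{\frac1{1+\rho}}\Big)^{1+\rho}.
\end{align}
By \eqref{eq-given-v}, this decoder satisfies \eqref{eq-class}, and hence so does the MAP decoder.
\end{proof}

The last decoder in the proof uses the partition. A metric that is chosen before the partition and the channel cannot avoid the divisor $1+\rho$ in the worst case.

\begin{theorem}\label{thm-jscc-conv}
Let $k=n$, let the source be uniform, and let $0<\gamma<\log|\mcl V|$. There are two DMCs on common finite alphabets with the following property. For every sequence of metrics $q(\bs v,\bs x,\bs y)$, with ties broken uniformly, and every large $n$, one can choose one of the channels, a two-class partition and compositions with $|\mcl T^n(Q_i)|\ge|\mcl A^{(i)}|$, such that
\begin{align}
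G_1(\rho)\ge n(1+\rho)\gamma-o(n)\quad\text{for all }\rho\in[0,1],\qquad G_2(1)\ge4n\gamma-o(n), \label{eq-G}
\end{align}
and yet $\bar p_e^{\,q}\dge e^{-n\gamma}$.
\end{theorem}

\begin{proof}
Put $R=\log|\mcl V|$ and $M=e^{nR}$. Use the channels and ensembles from the proof of Theorem~\ref{thm-conv}(a), with $h=R$, $\delta=e^{-n\gamma}$, $\eta=1-\delta$ and $\log|\mcl D|\ge4\gamma$. Place each message independently in $\mcl A^{(1)}$ with probability $\delta$, and in $\mcl A^{(2)}$ otherwise. For channel $W_j$, let $Q_1$ and $Q_2$ be the compositions of the words of labels $j$ and $1-j$, respectively.

Averaged over the partition, this is the ensemble $P_j$. Since \eqref{eq-swap} allows the metric to depend on the message, one of the two channels has average error probability at least $\frac14\delta\,\psi(\eta/L)\doteq e^{-n\gamma}$. The size of $\mcl A^{(1)}$ is binomial with mean $e^{n(R-\gamma)}$. By the Chernoff bound,
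\begin{align}
1\le|\mcl A^{(1)}|\le2e^{n(R-\gamma)} \label{eq-size}
\end{align}
except with doubly exponentially small probability. Some partition therefore satisfies both \eqref{eq-size} and $\bar p_e^{\,q}\dge e^{-n\gamma}$.

For a deterministic channel, $E_0^{\mathrm{cc}}(Q,\rho)$ is $\rho$ times the output entropy. This entropy is $R+o(1)$ for $Q_1$ and $R+\log|\mcl D|+o(1)$ for $Q_2$. Thus
\begin{align}
G_1(\rho)&\ge n\rho R-(1+\rho)n(R-\gamma)+nR-o(n),\\
G_2(1)&\ge n(R+\log|\mcl D|)-nR-o(n),
\end{align}
which gives \eqref{eq-G}. Finally, both type classes have size $e^{n(R+\log|\mcl D|)+o(n)}$, which exceeds $M$ for large $n$.
\end{proof}

In this example the right side of \eqref{eq-class} is at most $e^{-2n\gamma+o(n)}$, whereas Theorems~\ref{thm-jscc} and~\ref{thm-jscc-conv} give $\pe{mmi}\doteq e^{-n\gamma}$. The type-class assumption in \cite[Theorem~2]{mg} therefore cannot be removed. Moreover, by \eqref{eq-G}, the divisor $1+\rho$ in \eqref{eq-class-half} cannot be replaced by a smaller positive number at any value of $\rho$.

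\end{document}
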